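\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cleveref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[The probability of a rank 1 solution]{The probability of a rank 1 solution\\ in the max-cut SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Give the edges of a graph independent standard normal weights.
We study the probability that the max-cut \emph{semidefinite program} (SDP) has a rank~1 solution, and so finds a maximum cut.
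We prove upper and lower bounds that hold for every graph and are best possible up to constants in the exponent.
On $n$ vertices the probability is at least $(2/e^2)^{n-1}$, however many edges there are.
For planar and for regular 3-connected graphs it is $\exp(-\Theta(n))$.
Its maximum over all 3-connected graphs is much larger, namely $\exp(-\Theta((n\log n)^{2/3}))$, and clique sums attain this order.
For complete graphs we find the exact exponential rate.

\emph{Keywords:} Max-cut, Semidefinite program, Rank, Random weights, Signed Laplacian, Clique sum
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges, degrees $d_i$, and a real weight $w_{ij}$ on each edge. A vector $x\in\{\pm1\}^V$ splits the vertices into two sides. The \emph{max-cut problem} is to maximize the total weight $\frac12\sum_{ij\in E}w_{ij}(1-x_ix_j)$ of the edges that join the two sides.

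The problem is NP-hard. Its standard relaxation \cite{DP,GW} replaces $xx^T$ by a positive semidefinite matrix:
\begin{align*}
\max_X\quad &\frac12\sum_{ij\in E}w_{ij}(1-X_{ij})\\
\text{s.t.}\quad &X_{ii}=1\text{ for }i\in V,\qquad X\succeq0.
\end{align*}
This \emph{max-cut SDP} is called \emph{exact} if it has an optimal solution of rank~1. Such a solution is a maximum cut, and the dual solution certifies it.

Let $p(G)$ be the probability that the SDP is exact when the weights are independent standard normal variables. Hong, Lee and Wei \cite{HLW} characterized the exact weights on a cycle, showed that $p(K_3)=2-2/\sqrt3\approx0.845$, described the solutions for vertex sums, and estimated $p(G)$ for several small graphs. They proposed series-parallel graphs and general clique sums as the next cases.

In this paper we bound $p(G)$ for all graphs. The bounds depend on the \emph{core} of $G$, which is obtained by deleting bridges and shortening long paths of degree~2 vertices. If the core has $N$ vertices and $M$ edges, we show that
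\[
e^{-3N}\le p(G)\le C\exp\left(-c\,\frac{N^2\log^2(2M/N)}{M}-c\sqrt M\right)
\]
for absolute constants $c,C>0$. At every edge density, each bound is attained up to a constant factor in the exponent.

In particular, $p(G)$ tends to zero exactly when $N$ tends to infinity. For series-parallel and planar graphs the two bounds have the same exponential order. At intermediate densities they do not, and some clique sums are far more likely to be exact than any sparse or dense graph with a core of the same order. We also prove that $p(K_n)^{1/n}$ converges to an explicit constant $\kappa\approx0.43$.

\subsection*{Related work}
The criterion for exactness goes back to Delorme and Poljak \cite{DP}. The exact weights form the normal cones at the vertices of the feasible set. These cones were studied by Laurent and Poljak \cite{LP}, and their analogues for general quadratic programs by Cifuentes, Harris and Sturmfels \cite{CHS}. Recognizing exactness is NP-hard even for unweighted graphs \cite{Bha}.

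Exactness amounts to positivity of a Laplacian with signed weights. For random weights with a sufficiently large mean, positivity is studied in \cite{ABK,Ban}. With mean zero it is a rare event.

For complete graphs the typical behavior is well understood. Montanari and Sen \cite{MS} found the asymptotic value of the SDP, and $p(K_n)\le e^{-cn}$ follows for large $n$ by Gaussian comparison and concentration; see also \cite{Han}. Esfandiari and Hajiaghayi \cite{EH} proved that the typical rank is asymptotic to a constant times $n^{2/5}$. Bhardwaj and Narayanan \cite{BN} proved a polynomial lower bound on the rank for dense random graphs. These results do not give the rate of decay of $p(K_n)$. For a general connected graph, the only earlier bound we know is the elementary $p(G)\ge2^{-(m-n+1)}$, which is the probability that some cut contains precisely the positive edges.

Several ideas in our proofs have precedents. The lower bound relates the size of a cone to the degree of a positive harmonic function on it, as in Friedland and Hayman \cite{FH}. Our cone is the hyperbolicity cone of the spanning tree polynomial \cite{Bra}. For large degrees we compare a feasible solution with a Gaussian upper bound on cuts, a strategy also used in \cite{BN}. Feasible solutions built from walks appear for sparse random graphs in \cite{FM}. For small degrees we use critical values of single weights and small perturbations of all weights, which are standard tools for spin glass ground states \cite{Cha,NS}.

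\subsection*{Structure}
\Cref{sec:background} fixes notation, lists the Gaussian inequalities we need, and defines the core. \Cref{sec:results} states the theorems, and \Cref{sec:proofs} proves them. \Cref{sec:future} lists what remains open.

\section{Background}\label{sec:background}

The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Max-cut SDP}
We work with $g=-w$, which has the same distribution as $w$. For $x\in\{\pm1\}^V$ and $e=ij$ write $x_e=x_ix_j$, and put
\[
H_g(x)=\sum_{e\in E}g_ex_e,\qquad D_i(x)=\sum_{e\ni i}g_ex_e.
\]
Up to a common affine change of objective, the max-cut problem and its SDP are
\[
\OPT(g)=\max_xH_g(x),\qquad \SDP(g)=\max_{|v_i|\le1}\sum_{ij\in E}g_{ij}\langle v_i,v_j\rangle .
\]
Vectors of norm less than $1$ may be allowed because the diagonal of a Gram matrix can be raised freely. Exactness means $\SDP(g)=\OPT(g)$.

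Almost surely the maximizer of $H_g$ is unique up to negating components of $G$, and the same holds when some of the $x_e$ are prescribed. We call the unconstrained maximizer the \emph{optimal cut}. We say that $x$ \emph{violates} an edge $e$ if $g_ex_e<0$.

The \emph{Laplacian} $L(g)$ is the symmetric matrix with $z^TL(g)z=\sum_{ij\in E}g_{ij}(z_i-z_j)^2$. We write
\[
\mathcal K(G)=\{g\in\RR^E:L(g)\succeq0\}.
\]

\subsection{Gaussian inequalities}
Let $\gamma$ be the standard Gaussian measure, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the following facts; see \cite{BLM} for the first three and \cite[Thm~2.2.3]{AT} for the last.
\begin{itemize}
\item \emph{Concentration.} If $\psi$ is $K$-Lipschitz, then $\gamma(\psi\ge\EE\psi+t)\le e^{-t^2/(2K^2)}$ for $t\ge0$.
\item \emph{Isoperimetry.} The $r$-neighborhood of a set of measure $\Phi(t)$ has measure at least $\Phi(t+r)$.
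\item \emph{Log-Sobolev.} If $\psi$ is locally Lipschitz and $\EE\psi^2=1$, then $\EE\,\psi^2\log\psi^2\le2\,\EE|\nabla\psi|^2$.
\item \emph{Sudakov--Fernique.} If two continuous Gaussian processes on a compact set have equal means and $\Var(X_s-X_t)\le\Var(Y_s-Y_t)$ for all $s,t$, then $\EE\max X_t\le\EE\max Y_t$.
\end{itemize}
We also use the inequalities of Chernoff, Hoeffding and Harris \cite{BLM}.

\subsection{Clique sums and cores}
A \emph{clique sum} glues two graphs along a common clique. It is a \emph{vertex sum} if the clique is $K_1$, and an \emph{edge sum} if it is $K_2$.

A bridge $e$ contributes $|g_e|$ to both $\OPT$ and $\SDP$, since an orthogonal map can be applied to the vectors on one side of it. So deleting all bridges, and then all isolated vertices, does not change $p(G)$. In the graph that remains, a \emph{thread} is a component of the subgraph induced by the vertices of degree~2. It is a path or a cycle.

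\begin{definition}
The \emph{core} of $G$ is obtained as follows. Delete the bridges and isolated vertices. Replace each thread that is a path on more than two vertices by an edge between its ends. Replace each thread that is a cycle by a triangle on three consecutive vertices. We write $V_0\subseteq V$ for the vertex set of the core, $N=|V_0|$, and $M$ for its number of edges.
\end{definition}

The core is a simple graph and a minor of $G$, and $M\ge N$. A forest has $N=0$ and a cycle has $N=3$. A bridgeless graph of minimum degree at least $3$ is its own core.

A \emph{chain} is the set of non-bridge edges that meet a given thread with at least two vertices. Each chain is a path or cycle with at least three edges. The chains are disjoint, and there are at most $N$ of them. The remaining non-bridge edges are called \emph{short}. Both ends of a short edge lie in $V_0$.

\section{Rank 1 Probabilities for General and Particular Classes of Graphs}\label{sec:results}

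\subsection{Bounds for all graphs}

Our first result says that the probability of exactness is never smaller than exponential in the number of vertices.

\begin{theorem}\label{thm:lower}
Every graph satisfies $p(G)\ge(2/e^2)^{n-1}$ and $p(G)\ge e^{-3N}$.
\end{theorem}

For the upper bound, put
\[
\Lambda(N,M)=\frac{N^2\log^2(2M/N)}{M}+\sqrt M .
\]

\begin{theorem}\label{thm:upper}
Every graph that is not a forest satisfies
\[
p(G)\le C\exp\bigl(-c\,\Lambda(N,M)\bigr).
\]
\end{theorem}

The function $\Lambda$ has order $N$ both when $M$ has order $N$ and when $M$ has order $N^2$. It is smallest when $M$ has order $(N\log N)^{4/3}$.

\begin{corollary}\label{cor:classes}
Let $G$ be a graph that is not a forest.
\begin{enumerate}
\item We have $p(G)\le C\exp(-c(N\log N)^{2/3})$. Thus $p(G)\to0$ along a sequence of graphs if and only if $N\to\infty$.
\item If $G$ is planar, and in particular if it is series-parallel, then $e^{-3N}\le p(G)\le Ce^{-cN}$. The same holds in every proper minor-closed class and every class of bounded degree, with $c$ depending on the class.
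\item If $G$ is bridgeless and $d$-regular with $d\ge3$, then $(2/e^2)^{n-1}\le p(G)\le Ce^{-cn}$, uniformly in $d$.
\end{enumerate}
\end{corollary}

\subsection{Rank 1 solutions for clique sums}

The next theorem shows that $\Lambda$ is the correct function at every density.

\begin{theorem}\label{thm:sharp}
Let $4\le q\le n$ and $r\in\{2,3\}$. Form $G$ from $K_q$ by adding $n-q$ vertices, each joined to $r$ vertices of $K_q$, so that no vertex of $K_q$ gains more than $4n/q$ neighbors. Then $G$ is its own core, and
\[
p(G)\ge\exp\bigl(-C\Lambda(n,m)\bigr).
\]
\end{theorem}

For $r=3$ this graph is a 3-connected clique sum of $K_q$ and copies of $K_4$. Taking $q=\lceil(n\log n)^{2/3}\rceil$ and comparing with \Cref{thm:lower} and \Cref{cor:classes}, we obtain both extremes.

\begin{corollary}
As $n\to\infty$, the maximum of $p(G)$ over 3-connected graphs on $n$ vertices is $\exp(-\Theta((n\log n)^{2/3}))$, and the minimum is $\exp(-\Theta(n))$.
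\end{corollary}

\begin{example}
If $t$ triangles are joined by vertex sums, then $p(G)=(2-2/\sqrt3)^t$ by \cite{HLW}. Suppose instead that they are attached evenly, by edge sums, to a clique on about $(t\log t)^{2/3}$ vertices. The new graph has many more cycles, but $p(G)$ rises to $\exp(-\Theta((t\log t)^{2/3}))$. The proof explains why: a small shift of the weights on the clique stabilizes all the triangles at once.
\end{example}

\subsection{Rank 1 solutions for complete graphs}

\begin{theorem}\label{thm:complete}
We have $p(K_n)^{1/n}\to\kappa=2e^{-I}$, where
\[
I=\inf_{b\in\RR}\ \sup_{a>0}\left\{ab-\frac{a^2}2-\log\int_0^\infty\varphi(x-b)\,e^{-a/x}\,dx\right\}.
\]
\end{theorem}

Numerically, the saddle point is near $a=1.15$, $b=0.27$, which gives $I\approx1.55$ and $\kappa\approx0.43$. For comparison, the constant in \Cref{thm:lower} is $2/e^2\approx0.27$.

\section{Proofs}\label{sec:proofs}

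\subsection{A criterion for rank 1 solutions}
The first statement of the next lemma is standard; see \cite{DP} and \cite[Lemma~1]{HLW}. Write $g^x_e=g_ex_e$.

\begin{lemma}\label{lem:criterion}
The matrix $xx^T$ is optimal if and only if $L(g^x)\succeq0$. If a spanning forest of $G$ has $\rho$ edges, then $p(G)=2^\rho\gamma(\mathcal K(G))$.
\end{lemma}

\begin{proof}
By duality, $xx^T$ is optimal if and only if there is a matrix $S\succeq0$ with $Sx=0$ whose off-diagonal entries are $-g_{ij}$ on edges and $0$ elsewhere. The equation $Sx=0$ forces $S_{ii}=D_i(x)$, and then $\Diag(x)S\Diag(x)=L(g^x)$. Up to negating components there are $2^\rho$ vectors $x$. The corresponding events are almost surely disjoint, and each $g^x$ has the same distribution as $g$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of \Cref{thm:lower}]
We show that
\begin{equation}\label{eq:cone}
\gamma(\mathcal K(G))\ge e^{-2\rho}.
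\end{equation}
Both sides are multiplicative over components, so assume that $G$ is connected and $n\ge2$. Let $L'(g)$ be the Laplacian with one row and the corresponding column removed. Let $U$ be the nonempty open convex cone where $L'(g)\succ0$. Then $U\subseteq\mathcal K(G)$.

By the matrix-tree theorem, $P(g)=\det L'(g)$ is the sum of $\prod_{e\in T}g_e$ over spanning trees $T$. It is homogeneous of degree $\rho$ and affine in each variable. Hence
\[
g\cdot\nabla P=\rho P,\qquad \sum_e\partial_e^2P=0 .
\]
Since $P$ vanishes on the boundary of $U$, the function $\psi=P\one_U$ is locally Lipschitz, with gradient $\one_U\nabla P$ almost everywhere. Gaussian integration by parts gives
\[
\EE|\nabla\psi|^2=\EE\,\nabla\psi\cdot\nabla P=\EE\,\psi\Bigl(g\cdot\nabla P-\sum_e\partial_e^2P\Bigr)=\rho\,\EE\psi^2 .
\]
Rescale so that $\EE\psi^2=1$. As $\psi$ vanishes outside $U$, Jensen's inequality and the log-Sobolev inequality give
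\[
\log\frac1{\gamma(U)}\le\EE\,\psi^2\log\psi^2\le2\rho .
\]
This proves \eqref{eq:cone}, and \Cref{lem:criterion} gives the first bound.

For the second bound, let $t$ be the total number of bridges and chain edges. Removing one edge of each chain from these $t$ edges leaves a forest, so $\rho\ge t-N$. If all $t$ weights are positive and the Laplacian of the short edges is positive semidefinite, then $g\in\mathcal K(G)$. Applying \eqref{eq:cone} to the short edges, we get $p(G)\ge2^{t-N}2^{-t}e^{-2N}\ge e^{-3N}$.
\end{proof}

\subsection{The upper bound: large degrees}

The proof of \Cref{thm:upper} uses three obstructions to exactness. When the degrees are large, the SDP value exceeds every cut by a constant factor. When many vertices of small degree are adjacent to each other, the optimal cut violates many edges between them, and each such edge lowers the chance of exactness. When many vertices of small degree have only neighbors of large degree, those neighbors need unusually large values of $D_i(x)$. We begin with the first obstruction.

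\begin{lemma}\label{lem:walks}
Every graph satisfies $\EE\SDP(g)\ge0.9\sum_i\sqrt{d_i}-Cn$.
\end{lemma}

\begin{proof}
We may assume that there are no isolated vertices. Put $\Sigma=\sum_i\sqrt{d_i}$ and $k=100$. Let $d_0$ be a large constant, chosen at the end; until then, $C$ does not depend on it. Call a vertex \emph{heavy} if its degree exceeds $d_0$.

Let $\mathcal P_t(i)$ be the set of paths $\pi=(i_0,\dots,i_t)$ on distinct heavy vertices with $i_0=i$. Put $P(\pi)=\prod_{s<t}d_{i_s}^{-1}$, which is the probability that simple random walk from $i$ begins with $\pi$. Let $g_\pi$ be the product of the weights on $\pi$. With $(\mathbf e_j)$ the standard basis of $\RR^V$, define
\[
v_i=\frac1{\sqrt k}\sum_{t=0}^{k-1}\ \sum_{\pi\in\mathcal P_t(i)}\sqrt{P(\pi)}\;g_\pi\,\mathbf e_{i_t}.
\]
The monomials $g_\pi$ in this sum are orthonormal. A path from $i$ can use the edge $ij$ only as its first step. Writing $\partial_{ij}$ for the derivative in $g_{ij}$, we therefore have
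\begin{equation}\label{eq:moments}
\EE|v_i|^2\le1,\qquad \EE|\partial_{ij}v_i|^2\le1/d_i .
\end{equation}

\emph{The objective.} Every term in the expansion of $\EE\sum_{ij\in E}g_{ij}\langle v_i,v_j\rangle$ is nonnegative. Keep the terms in which one path is the other with its first vertex removed. With $q_t(i)=\sum_{\pi\in\mathcal P_t(i)}P(\pi)$, they add up to
\[
\frac1k\sum_i\sqrt{d_i}\sum_{t=1}^{k-1}q_t(i).
\]
Now $1-q_t(i)$ is at most $k^2/d_0$ plus the probability that the walk visits a non-heavy vertex before time $k$. The measure $(d_i)$ is stationary for the walk, so for each $s$,
\[
\sum_i\sqrt{d_i}\;\PP_i(\text{the vertex at time $s$ is not heavy})\le\sum_{j\text{ not heavy}}d_j\le d_0n .
\]
It follows that
\begin{equation}\label{eq:energy}
\EE\sum_{ij\in E}g_{ij}\langle v_i,v_j\rangle\ge0.99\,(1-k^2/d_0)\,\Sigma-kd_0n .
\end{equation}

\emph{The norms.} We claim that $\Var|v_i|^2\le C/d_0$. The quantity $k|v_i|^2$ is the sum of $\sqrt{P(\pi)P(\pi')}\,g_\pi g_{\pi'}$ over pairs of paths from $i$ with the same endpoint. For a multiset $Z$ of edges with multiplicities at most two, let $h_Z$ be the product of $g_e$ over its single edges and $g_e^2-1$ over its double edges. These polynomials are orthogonal, and
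\[
g_\pi g_{\pi'}=\sum_{R\subseteq E(\pi)\cap E(\pi')}h_{(\pi\setminus R)+(\pi'\setminus R)} .
\]
The \emph{type} of $(\pi,\pi',R)$ records the two lengths, the pairs of positions at which the edges of $R$ occur, and whether each of these edges has the same direction in both paths. There are at most $C$ types.

Fix a type. Let $\alpha$ and $\alpha'$ list the directed edges of $\pi$ and $\pi'$ outside $R$. Let $\beta$ list the edges of $R$, directed as in $\pi$, together with the common endpoint. Define a matrix $B$ by $B_{\alpha\beta}=\sqrt{P(\pi)}$ if $\alpha$ and $\beta$ fit together into one of our paths $\pi$, and $B_{\alpha\beta}=0$ otherwise. Define $B'$ from $\pi'$ in the same way. Both matrices have Frobenius norm at most $1$. The type contributes
\[
\sum_{\alpha,\alpha'}(BB'^T)_{\alpha\alpha'}\,h_{\alpha+\alpha'} .
\]
Each multiset arises from at most $C$ pairs $(\alpha,\alpha')$, so this sum has $L^2$ norm at most $C\|BB'^T\|_F$.

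If both lists are empty, the contribution is a constant. Otherwise, by symmetry, suppose that $\alpha$ is nonempty, and let $(i_{s-1},i_s)$ be its last edge. The vertex $i_s$ is determined by $\alpha$. It is also determined by $\beta$, since it is either the endpoint or the start of the next edge, which lies in $R$. So $B$ is block diagonal, with one block for each value $j$ of $i_s$. The squared Frobenius norm of that block is at most the probability that step $s$ of the walk goes from a heavy vertex to $j$, which is at most $1/d_0$. Hence $\|BB'^T\|_F\le\|B\|_{\mathrm{op}}\le d_0^{-1/2}$, and the claim follows.

\emph{Truncation.} Let $\bar v_i$ be the projection of $v_i$ onto the ball of radius $\sqrt{1.01}$. For an edge $ij$, let $\mathcal B$ be the event that $v_i$ or $v_j$ lies outside this ball. By the claim, $\PP(\mathcal B)\le C/d_0$, and $\EE|v_i|^4,\EE|v_j|^4\le C$. The function $\psi=\langle v_i,v_j\rangle-\langle\bar v_i,\bar v_j\rangle$ vanishes outside $\mathcal B$. The projection is 1-Lipschitz, so almost everywhere
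\[
|\partial_{ij}\psi|\le2\cdot\one_{\mathcal B}\bigl(|\partial_{ij}v_i||v_j|+|v_i||\partial_{ij}v_j|\bigr).
\]
Integration by parts, H\"older's inequality and \eqref{eq:moments} give
\[
|\EE\,g_{ij}\psi|=|\EE\,\partial_{ij}\psi|\le Cd_0^{-1/4}\bigl(d_i^{-1/2}+d_j^{-1/2}\bigr).
\]
The sum of these errors over all edges is $Cd_0^{-1/4}\Sigma$. The vectors $\bar v_i/\sqrt{1.01}$ are feasible, so the lemma follows from \eqref{eq:energy} once $d_0$ is large.
\end{proof}

From here to the end of the proof of \Cref{thm:upper}, we assume that $G$ has no bridges and no isolated vertices. Put
\[
A=\sum_{i\in V_0}\sqrt{d_i},\qquad \Theta_U=\max_x\sum_{i\in U}D_i(x)\quad\text{for }U\subseteq V_0 .
\]

\begin{lemma}\label{lem:theta}
The function $\Theta_U$ of $g$ is $3\sqrt M$-Lipschitz, and $\EE\,\Theta_U\le1.6A+N$.
\end{lemma}

\begin{proof}
We have $\sum_{i\in U}D_i(x)=\sum_e|e\cap U|\,g_ex_e$. At most $M$ edges lie inside $V_0$. Each vertex of $V_0$ has at most one neighbor outside $V_0$, so at most $N$ edges leave $V_0$. This gives the Lipschitz bound, and the edges leaving $V_0$ contribute at most $N$ to the mean.

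For the other edges, use $(x_ix_j-x_i'x_j')^2\le(x_i-x_i')^2+(x_j-x_j')^2$. The Sudakov--Fernique inequality then compares their sum with $2\sum_{i\in V_0}\sqrt{d_i}\,\zeta_ix_i$, where the $\zeta_i$ are independent standard normals. The expected maximum of that process is $2\sqrt{2/\pi}\,A\le1.6A$.
\end{proof}

\begin{lemma}\label{lem:large}
There is an absolute constant $C_1\ge1$ such that $p(G)\le\exp(-cA^2/M)$ whenever $A\ge C_1N$.
\end{lemma}

\begin{proof}
Let $g_0$ be the restriction of $g$ to the subgraph induced by $V_0$. If $L(g^x)\succeq0$, then its principal submatrix on $V_0$ has nonnegative inner product with every Gram matrix. Thus $\sum_{i\in V_0}D_i(x)\ge2\SDP(g_0^x)=2\SDP(g_0)$. So exactness implies $2\SDP(g_0)-\Theta_{V_0}\le0$.

This difference is $5\sqrt M$-Lipschitz. Passing to the induced subgraph lowers each degree by at most one. By \Cref{lem:walks,lem:theta}, the mean of the difference is therefore at least $0.2A-CN$, which is at least $0.1A$ if $C_1$ is large. Now apply concentration.
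\end{proof}

\subsection{The upper bound: small degrees}

Fix a real number $\Delta\ge2$. Call a vertex \emph{low} if its degree is at most $\Delta$, and \emph{high} otherwise. Call an edge \emph{low} if both its ends are low. We first show that the optimal cut violates many low edges.

\begin{lemma}\label{lem:violated}
There is an absolute constant $\alpha_0\in(0,1/4)$ with the following property. Suppose that at most $\alpha_0N$ vertices are high, and that at least $N/4$ vertices of $V_0$ lie on low edges. Then, with probability at least $1-Ce^{-cN}$, the optimal cut violates at least $\alpha_0N$ low edges.
\end{lemma}

\begin{proof}
Let $G'$ be the subgraph of the core formed by its low edges. Give each edge of $G'$ the sign of its weight, or the product of the signs along the path that it replaces. These signs are independent and uniform. If $x$ violates such an edge, then it violates a low edge of $G$ on the corresponding path.

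Let $\beta$ be the cycle rank of $G'$, that is, the number of edges outside a spanning forest. Split the vertices of $G'$ into three sets. Let $R$ contain those of degree at least $3$ in $G'$. Let $Q$ contain the other vertices that have a high neighbor. The remaining set $Z$ consists of vertices of degree $2$ in both $G'$ and the core.

Since $\sum_i(\deg_{G'}i-2)\le2\beta$, we have $|R|\le2\beta+|Q|$ and $\sum_{i\in R}\deg_{G'}i\le6\beta+3|Q|$. By the definition of the core, a vertex of $Z$ lies in a triangle component or has a neighbor in $Q\cup R$. So $|Z|\le9\beta+5|Q|$, and
\begin{equation}\label{eq:count}
N/4\le|Q|+|R|+|Z|\le11\beta+7|Q| .
\end{equation}

Fix signs $y$ on the high vertices. Call $i\in Q$ \emph{forced} if
\[
\Bigl|\sum_{j\sim i,\ j\text{ high}}g_{ij}y_j\Bigr|>\sum_{j\sim i,\ j\text{ low}}|g_{ij}| ,
\]
where neighbors are taken in $G$. If the optimal cut extends $y$, then its value at a forced vertex is the sign of the sum on the left. Let $G''$ be the multigraph obtained from $G'$ by identifying all forced vertices. We claim that $G''$ has cycle rank at least $cN$ with probability at least $1-e^{-cN}$.

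Identifying vertices cannot lower the cycle rank, so this is clear if $\beta\ge N/100$. Otherwise $|Q|\ge N/50$ by \eqref{eq:count}. Every leaf of $G'$ lies in $Q$. So a component with exactly one vertex of $Q$ contains a cycle, and there are fewer than $N/100$ such components. We can therefore choose at least $N/300$ disjoint pairs in $Q$, each within one component.

Each pair is adjacent to at most four others, so we can keep at least a fifth of the pairs with no two adjacent. Both vertices of a pair are forced if their at most four low edges have $|g_e|\le1$ and the two sums over high neighbors exceed $2$ in absolute value. These events have probability at least $c$ and are independent for the pairs we kept. The cycle rank of $G''$ is at least the number of pairs with both vertices forced. Chernoff's inequality proves the claim.

Now condition on everything except the signs of the low edges, and suppose the claimed event holds. Absorb the prescribed values at the forced vertices into the adjacent edge signs, which remain independent and uniform. Choose a spanning forest of $G''$ and $t=\lceil cN\rceil$ further edges, at most $2N$ edges in all. A fraction $2^{-t}$ of their sign patterns can be satisfied completely. So the probability that some assignment violates at most $\alpha_0N$ of them is at most
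\[
2^{-t}\sum_{j\le\alpha_0N}\binom{2N}j .
\]
For all sufficiently small $\alpha_0$, the total failure probability for this $y$ is thus at most $Ce^{-c_1N}$, with $c_1>0$ independent of $\alpha_0$. Take also $\alpha_0\le c_1/2$, and sum over the at most $2^{\alpha_0N}$ choices of $y$.
\end{proof}

The next two lemmas show that an exact SDP rarely has many violated low edges. For chains we use the obstruction behind the cycle criterion of \cite{HLW}.

\begin{lemma}\label{lem:chains}
For each $\alpha\in(0,1]$ there is $c_\alpha>0$ such that the following event has probability at most $2e^{-c_\alpha N}$: the SDP is exact, and the optimal cut violates at least $\alpha N$ chain edges.
\end{lemma}

\begin{proof}
For a chain $S$ let $t_S=\min_{e\in S}|g_e|$. By negating an interval of the thread, we can change $x_e$ on any two edges of $S$ and on no other edge. So the optimal cut violates at most one edge of $S$, and that edge is the lightest. The chain contributes $\sum_{e\in S}|g_e|$ to $H_g$, less $2t_S$ if it is violated.

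Condition on the short weights, on all signs, and on the value and position of each $t_S$. This determines which chains are violated. The other magnitudes in $S$ are independent half-normal variables conditioned to exceed $t_S$.

Suppose that $e\in S$ is violated by the optimal cut $x$, and that two other edges $f,f'\in S$ have magnitude less than $2t_S$. Take $z\in\RR^V$ constant outside the thread, with increments along $S$ equal to $2$ on $e$, to $-1$ on $f$ and $f'$, and to $0$ elsewhere. Then
\[
z^TL(g^x)z=-4t_S+|g_f|+|g_{f'}|<0,
\]
so the SDP is not exact.

Put $\varepsilon=\alpha/4$. We have $\PP(t_S<\varepsilon/|S|)\le\varepsilon$, independently for different chains. Except with probability $e^{-c\varepsilon^2N}$, this happens for at most $\alpha N/2$ chains. In any other chain, split the edges other than the lightest into two groups of size at least $|S|/4$. The half-normal hazard rate is at least $1/2$. So each group contains a magnitude below $2t_S$ with conditional probability at least $1-e^{-\varepsilon/8}$. If at least $\alpha N/2$ such chains are violated, the conditional probability of exactness is at most $(1-(1-e^{-\varepsilon/8})^2)^{\alpha N/2}$.
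\end{proof}

A matching is \emph{induced} if no other edge joins two of its vertices.

\begin{lemma}\label{lem:matching}
Let $\alpha\in(0,1]$, and let $F$ be an induced matching of at most $N$ low edges. The probability that the SDP is exact and the optimal cut violates at least $\alpha N$ edges of $F$ is at most $2\exp(-c\,\alpha^{36}\Delta^{-25}N)$.
\end{lemma}

\begin{proof}
For $e\in F$ let $B_e$ be the set of other edges that meet $e$. These sets are disjoint from each other and from $F$. Throughout the proof we condition on all weights outside $F\cup\bigcup_eB_e$. At most $2\Delta N$ weights remain random.

For $\lambda\in[1/2,1]$, let $g[\lambda]$ be $g$ with the weights on $F$ multiplied by $\lambda$. Put $\Gamma(\lambda)=\SDP(g[\lambda])-\OPT(g[\lambda])$. Let $Y(\lambda)$ be the sum of $|g_e|$ over the edges of $F$ violated by the optimal cut for $g[\lambda]$. Set
\[
\theta=\frac{\alpha^2}{16},\qquad\varepsilon=\frac\theta4,\qquad\delta=\frac{\theta}{280\,\Delta^{3/2}},\qquad\eta=\frac{c_0^2\delta^8}{6},
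\]
where $c_0\in(0,1)$ is an absolute constant specified below. We claim that
\begin{equation}\label{eq:claim}
\EE\,Y(\lambda)\ge\theta N\quad\Longrightarrow\quad\EE\,\Gamma(\lambda)\ge3\eta N .
\end{equation}

\emph{The claim implies the lemma.} Except with probability $e^{-c\alpha^2N}$, fewer than $\alpha N/2$ edges of $F$ have $|g_e|\le\alpha/4$. So it is enough to bound the probability that $\Gamma(1)=0$ and $Y(1)\ge2\theta N$.

Suppose first that $\EE Y(1-\eta)\ge\theta N$. Since $|\Gamma(1)-\Gamma(1-\eta)|\le2\eta\sum_F|g_e|$, the claim gives $\EE\Gamma(1)\ge\eta N$. Concentration then gives $\PP(\Gamma(1)=0)\le\exp(-c\eta^2N/\Delta)$.

Suppose instead that $\EE Y(1-\eta)<\theta N$. The function $\lambda\mapsto\OPT(g[\lambda])$ is convex, with derivative $\sum_F|g_e|-2Y(\lambda)$. Therefore
\[
\Psi=\eta\sum_F|g_e|-\OPT(g)+\OPT(g[1-\eta])
\]
lies between $2\eta Y(1)$ and $2\eta Y(1-\eta)$. It is $3\sqrt{2\Delta N}$-Lipschitz, and its mean is at most $2\eta\theta N$. So
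\[
\PP(Y(1)\ge2\theta N)\le\PP(\Psi\ge4\eta\theta N)\le\exp(-c\eta^2\theta^2N/\Delta).
\]
As $\eta^2\theta^2/\Delta$ is a constant multiple of $\alpha^{36}\Delta^{-25}$, the lemma follows in both cases.

It remains to prove \eqref{eq:claim}. Write $h=g[\lambda]$. We will combine the optimal cuts for $h$ and for a perturbation of $h$ into a better solution of rank~2.

\emph{Critical values.} For $e\in F$, let $x^+$ and $x^-$ maximize $H_h(x)-h_ex_e$ subject to $x_e=1$ and $x_e=-1$, respectively. Let $T_e$ be half of the second maximum minus half of the first. None of these depends on $h_e$. The optimal cut is $x^+$ if $h_e>T_e$, and $x^-$ if $h_e<T_e$. So $e$ can be violated only if $|h_e|\le|T_e|$, and its expected contribution to $Y(\lambda)$ is at most $2\varepsilon+\PP(|T_e|>\varepsilon)$. The hypothesis of \eqref{eq:claim} gives
\[
\sum_{e\in F}\PP(|T_e|>\varepsilon)\ge\theta N/2 .
\]

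Consider $T_e$ as a function of the other weights at one end of $e$, with everything else fixed. It is $\sqrt\Delta$-Lipschitz. It is also odd, as we see by negating that vertex. The $1/(2\sqrt\Delta)$-neighborhood of $\{T_e>1\}$ lies in $\{T_e>1/2\}$, which has probability at most $1/2$. Since $(\log\Phi)'\ge1/2$ on $(-\infty,0]$, isoperimetry gives
\[
\PP(T_e>1/2)\ge\Bigl(1+\frac1{4\sqrt\Delta}\Bigr)\PP(T_e>1).
\]
Hence $\PP(|T_e|>\varepsilon)\le5\sqrt\Delta\,\PP(\varepsilon<|T_e|\le1)$, and
\begin{equation}\label{eq:critical}
\sum_{e\in F}\PP(\varepsilon<|T_e|\le1)\ge\frac{\theta N}{10\sqrt\Delta}.
\end{equation}

\emph{A second cut.} Let $0<s\le\delta$. Define $h'_e=\sqrt{1-s^2}\,h_e+s\lambda\xi_e$ on $F$, with independent standard normals $\xi_e$, and $h'=h$ elsewhere. Let $x$ and $x'$ be the optimal cuts for $h$ and $h'$. The two weight vectors have the same law, and $\EE[h_e\mid h']=\sqrt{1-s^2}\,h_e'$ on $F$. Therefore
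\begin{equation}\label{eq:loss}
\EE H_h(x')\ge\EE\OPT(h)-s^2N .
\end{equation}
For any two sign vectors $y,y'$ and any vertex $i$, put
\[
\tau_i(y,y')=\frac12\sum_{f\ni i}h_f(y_f-y'_f).
\]

Fix $e=ij\in F$, and define $x'^{\pm}$ and $T_e'$ from $h'$ as above. Call $e$ \emph{good} if the following conditions hold:
\begin{itemize}
\item $\varepsilon<|T_e|\le1$;
\item $\sum_{f\in B_e}|h_f|\le1/\delta$;
\item each of the two pairs $(y,y')=(x^+,x'^-)$ and $(y,y')=(x^-,x'^+)$ either has $y_f=y'_f$ for all $f\in B_e$, or has $|\tau_i(y,y')-\tau_j(y,y')|>\delta$.
\end{itemize}
The weight $h_e$ cancels in $\tau_i-\tau_j$, so goodness does not depend on $(h_e,h'_e)$.

The second condition fails with probability at most $2\Delta\delta$. For the third, fix one pair and one edge $f\in B_e$, and vary $h_f=h'_f$ alone. Each of $y$ and $y'$ changes at most once, so the line splits into at most three intervals on which both are constant. On an interval where $y_f\ne y_f'$, the function $\tau_i-\tau_j$ has slope $\pm1$. So the probability that $y_f\ne y'_f$ and $|\tau_i-\tau_j|\le\delta$ is at most $3\delta$. Summing over $f$ and the two pairs, the third condition fails with probability at most $12\Delta\delta$. By \eqref{eq:critical},
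\begin{equation}\label{eq:good}
\sum_{e\in F}\PP(e\text{ is good})\ge\frac{\theta N}{10\sqrt\Delta}-14\Delta\delta N\ge\delta N .
\end{equation}

Call $e$ \emph{active} if it is good, $x_e\neq x'_e$, and $|h_e-T_e|<s$. Condition on everything except $(h_e,h_e')$, and suppose that $e$ is good. If $T_e'\ge T_e$, then the event $\{T_e<h_e<T_e+s,\ \xi_e<-6\}$ gives $h_e'<T_e$ and makes $e$ active. The case $T'_e<T_e$ is symmetric. So a good edge is active with conditional probability at least $cs$.

\emph{A rank 2 solution.} Put $v_i=(x_i,x_i')/\sqrt2$ and $\tau_i=\tau_i(x,x')$. These vectors have objective value $\frac12(H_h(x)+H_h(x'))$. The component of $u_i=\sum_{j\sim i}h_{ij}v_j$ orthogonal to $v_i$ has length $|\tau_i|$. So if $\tau_i\ne0$, replacing $v_i$ by $u_i/|u_i|$ gains
\[
|u_i|-\langle u_i,v_i\rangle\ge\frac{\tau_i^2}{2|u_i|}.
\]
Let $e$ be active. If $x_f=x'_f$ on $B_e$, then both ends of $e$ have $|\tau_i|=|h_e|\ge\varepsilon-s\ge\delta/2$. Otherwise the third condition gives an end with $|\tau_i|\ge\delta/2$. At that end $|u_i|\le2+1/\delta$, so the gain is at least $\delta^3/24$.

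Choose one such end for each active edge. These vertices are pairwise nonadjacent because $F$ is induced, so their gains add. By \eqref{eq:loss} and \eqref{eq:good}, there is an absolute $c_0\in(0,1)$ such that
\[
\EE\,\Gamma(\lambda)\ge(c_0s\delta^4-s^2/2)N .
\]
Taking $s=c_0\delta^4$ proves \eqref{eq:claim}.
\end{proof}

\subsection{The upper bound: conclusion}

\begin{proof}[Proof of \Cref{thm:upper}]
We first compare $A$ with $M$. At most $A^{2/3}$ vertices of the core have degree above $A^{2/3}$, and they span at most $A^{4/3}/2$ edges. The degrees of the other vertices sum to at most $A^{4/3}$. So $M\le\frac32A^{4/3}$. With $\ell=\log(2M/N)\ge\log2$, this gives
\begin{equation}\label{eq:Lambda}
\Lambda(N,M)\le\frac{N^2\ell^2+2A^2}{M}.
\end{equation}
Let $C_2\ge4$ be a large absolute constant, and put
\[
a=\max\Bigl\{C_1,\frac{\ell}{200\,C_2}\Bigr\},\qquad\Delta=e^{C_2a}.
\]
If $A\ge aN$, the theorem follows from \Cref{lem:large} and \eqref{eq:Lambda}. So assume that $A<aN$.

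We have $c\ell\le a\le C\ell$ and $\Delta^{100}\le C\sqrt{M/N}$. Hence
\begin{equation}\label{eq:scales}
\Lambda(N,M)\le\frac{Ca^2N^2}{M},\qquad \frac{a^2N^2}{M}\le CN\Delta^{-100}.
\end{equation}
The set $U$ of high vertices has size at most $aN/\sqrt\Delta\le N\Delta^{-1/4}$. This is at most $\alpha_0N$ if $C_2$ is large. Let $J\subseteq V_0$ be the set of low vertices all of whose neighbors are high.

\emph{Case 1: $|J|<N/2$.} At least $N/4$ vertices of $V_0$ lie on low edges, so \Cref{lem:violated} applies. A greedy coloring splits the short low edges into at most $2\Delta^2$ induced matchings, each with at most $N$ edges. If $\alpha_0N$ low edges are violated, then either $\alpha_0N/2$ chain edges are violated, or one of the matchings contains $\alpha_0N/(4\Delta^2)$ violated edges. \Cref{lem:chains,lem:matching} give
\[
p(G)\le C\Delta^2\exp(-cN\Delta^{-100}).
\]
Since $\Delta^{200}\le CN$, the factor $\Delta^2$ can be absorbed by changing $c$ and $C$. Now use \eqref{eq:scales}.

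\emph{Case 2: $|J|\ge N/2$.} Suppose that $L(g^x)\succeq0$, and let $y$ be the restriction of $x$ to $U$. For $i\in J$ the diagonal entry $D_i(x)$ is nonnegative, so it equals $|\sum_jg_{ij}y_j|$, which is almost surely positive. For $j\in U$, evaluate the quadratic form at the vector with entry $1$ at $j$, entry $g^x_{ij}/D_i(x)$ at each neighbor $i\in J$, and $0$ elsewhere. Since $J$ spans no edges, we get
\[
D_j(x)\ge\sum_{i\in J,\ i\sim j}\frac{g_{ij}^2}{D_i(x)} .
\]
Summing over $j\in U$ gives
\begin{equation}\label{eq:load}
\Theta_U\ge\sum_{i\in J}Y_i(y),\qquad\text{where }Y_i(y)=\frac{\sum_jg_{ij}^2}{|\sum_jg_{ij}y_j|}.
\end{equation}

For fixed $y$, the variables $Y_i(y)$ are independent. Each has the form $(\zeta^2+\chi)/(\sqrt{d_i}\,|\zeta|)$, where $\zeta$ is standard normal and $\chi$ is an independent chi-squared variable with $d_i-1\ge1$ degrees of freedom. As $\PP(\chi\ge\sqrt{d_i})\ge c$, we have $\PP(Y_i(y)\ge t)\ge c/t$ for all $t\ge1$.

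So $\min\{Y_i(y),\Delta^{1/8}\}$ has mean at least $c\log\Delta$. By Chernoff's inequality there is an absolute $c_2>0$, independent of $C_2$, such that
\[
\PP\Bigl(\sum_{i\in J}Y_i(y)<c_2N\log\Delta\Bigr)\le\exp(-c_2N\Delta^{-1/8}).
\]
There are at most $2^{N\Delta^{-1/4}}$ choices of $y$. Take $C_2$ large. Then, except with probability $\exp(-cN\Delta^{-1/8})$, the right side of \eqref{eq:load} is at least $c_2C_2aN\ge4aN$ for every $y$. On the other hand $\EE\,\Theta_U\le3aN$ by \Cref{lem:theta}. Concentration gives
\[
p(G)\le\exp(-cN\Delta^{-1/8})+\exp\Bigl(-\frac{a^2N^2}{18M}\Bigr),
\]
and \eqref{eq:scales} finishes the proof.
\end{proof}

\begin{proof}[Proof of \Cref{cor:classes}]
All the lower bounds come from \Cref{thm:lower}.

For (1), if $M\le N^{7/6}$, then $\Lambda\ge cN^{5/6}$. Otherwise $\log(2M/N)\ge\frac16\log N$, and we use the inequality $t/M+\sqrt M\ge t^{1/3}$.

For (2), the core is a minor of $G$ with no larger maximum degree. So $M/N$ is bounded on each of the classes, and $\Lambda$ has order $N$.

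For (3), $G$ is its own core. If $d\ge C_1^2$, then \Cref{lem:large} applies with $A^2/M=2n$. Otherwise $M\le CN$, and we use \Cref{thm:upper}.
\end{proof}

\subsection{Clique sums}

\begin{proof}[Proof of \Cref{thm:sharp}]
The graph is bridgeless and has no two adjacent vertices of degree~2, so it is its own core. If $q^2<4n$, then $\Lambda(n,m)\ge cn$ and \Cref{thm:lower} suffices. So assume that $\delta=n/q^2\le1/4$. Then $\frac38q^2\le m\le\frac54q^2$.

For an added vertex $i$, let $g_i\in\RR^r$ be its vector of weights and let $D_i$ be their sum. We impose three conditions.

First, we ask that $D_i\ge\delta$ for every added vertex. This has probability at least $((1-\delta)/2)^{n-q}$. Put $Y_i=|g_i|+|g_i|^2/D_i$. Minimizing over $z_i$ gives
\begin{equation}\label{eq:star}
\sum_{j\sim i}g_{ij}(z_i-z_j)^2\ge\sum_{j\sim i}g_{ij}z_j^2-\frac1{D_i}\Bigl(\sum_{j\sim i}g_{ij}z_j\Bigr)^2\ge-Y_i\sum_{j\sim i}z_j^2 .
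\end{equation}
Given the first condition, the $Y_i$ are independent. Their means are at most $C\log(1/\delta)$, because $|g_i|^2-D_i^2/r$ is independent of $D_i$.

Second, we ask that $\sum_{i\sim j}Y_i\le b$ for every clique vertex $j$, where the sum is over added vertices and $b=C(n/q)\log(1/\delta)$. For large $C$, each of these $q$ events has conditional probability at least $1/2$ by Markov's inequality. They are decreasing in the $Y_i$. By Harris's inequality, they all hold with conditional probability at least $2^{-q}$.

Third, we ask that the weights on the clique lie in $\mathcal K+h$, where $\mathcal K=\mathcal K(K_q)$ and every entry of $h$ is $b/q$. By Cauchy--Schwarz,
\[
\gamma(\mathcal K)=\int_{\mathcal K+h}e^{\langle g,h\rangle-|h|^2/2}\,d\gamma\le\gamma(\mathcal K+h)^{1/2}e^{|h|^2/2}.
\]
So by \eqref{eq:cone} the third condition has probability at least $e^{-4q-b^2/2}$. It is independent of the other two.

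Suppose that all three conditions hold, and let $z\in\RR^V$. Subtract a constant so that $z$ sums to zero on the clique. The clique edges then contribute at least $b\sum_{j\in K_q}z_j^2$ to $z^TL(g)z$. By \eqref{eq:star}, the other edges contribute at least $-b\sum_{j\in K_q}z_j^2$. So $g\in\mathcal K(G)$, and \Cref{lem:criterion} gives
\[
p(G)\ge\tfrac12\exp(-2\delta n-4q-b^2/2)\ge\exp(-C\Lambda(n,m)).\qedhere
\]
\end{proof}

\subsection{Complete graphs}

Let $W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered normals, of variance $2/n$ on the diagonal and $1/n$ elsewhere. Write $\KL$ for relative entropy. We use two classical results.
\begin{itemize}
\item \emph{Sanov's theorem} \cite{DZ}. The empirical measure of $n$ independent standard normals satisfies a large deviation principle in the weak topology. Its rate function $\KL(\,\cdot\,\|\,\mathcal N(0,1))$ has compact level sets.
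\item \emph{Pastur's theorem} \cite{PS}. Suppose the empirical measures of deterministic vectors $\xi\in\RR^n$ converge weakly to a probability measure $\mu$. Then the eigenvalue distribution of $\Diag(\xi)-W$ converges weakly, in probability, to a probability measure $\hat\mu$. Its transform $\sigma(z)=\int(t-z)^{-1}d\hat\mu(t)$ satisfies $\sigma(z)=\int(t-z-\sigma(z))^{-1}d\mu(t)$ on the upper half-plane.
\end{itemize}

\begin{proof}[Proof of \Cref{thm:complete}]
We first show that
\begin{equation}\label{eq:I}
I=\inf_{b,\nu}\Bigl\{\KL(\nu\,\|\,\mathcal N(b,1))+\tfrac12\Bigl(b+\int x^{-1}d\nu\Bigr)_+^2\Bigr\},
\end{equation}
where $\nu$ ranges over probability measures on $(0,\infty)$. Fix $b$. For $a>0$, let $\nu_a$ have density $\varphi(x-b)e^{-a/x}/Z_a$ on $(0,\infty)$. Then
\[
\KL(\nu\,\|\,\mathcal N(b,1))+a\int x^{-1}d\nu\ge-\log Z_a,\qquad \tfrac12t_+^2\ge at-\tfrac12a^2 .
\]
So for this $b$, the infimum over $\nu$ is at least the supremum in the definition of $I$. The integral $\int x^{-1}d\nu_a$ is continuous and decreasing in $a$, and it tends to infinity as $a\to0$. So some $a>0$ satisfies $a=b+\int x^{-1}d\nu_a$. For this $a$, with $\nu=\nu_a$ and $t=a$, both inequalities are equalities. This proves \eqref{eq:I}.

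By \Cref{lem:criterion}, we must show that $\frac1n\log\gamma(\mathcal K(K_n))\to-I$. The matrix $L(g)/\sqrt n$ has the law of $\Diag(W\one)-W$. It annihilates $\one$, so it is positive semidefinite if and only if its compression to $\one^\perp$ is. By orthogonal invariance, the compression of $W$ is independent of $W\one$. The coordinates of $W\one$ have variance $1+1/n$ and covariances $1/n$. Hence $\gamma(\mathcal K(K_n))$ is the probability of the event
\[
\mathcal E=\{\Diag(\xi+s\one)-W\succeq0\text{ on }\one^\perp\},
\]
where $\xi$ is a standard normal vector, $s\sim\mathcal N(0,1/n)$, and $\xi,s,W$ are independent.

\emph{Lower bound.} Fix $b$ and $\nu$ with a finite value in \eqref{eq:I}, and fix $t>(b+\int x^{-1}d\nu)_+$. Let $\mathbb Q$ be the law under which the $x_i=\xi_i+b$ are independent with law $\nu$, the variable $s$ is $\mathcal N(t,1/n)$, and $W$ is unchanged.

For unit vectors $u,v$, the variance of $u^TWu-v^TWv$ is $\frac4n(1-\langle u,v\rangle^2)\le\frac4n|u-v|^2$. Let $\zeta$ be a standard normal vector. Given $x$, the Sudakov--Fernique inequality yields
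\[
\EE\,\lambda_{\max}(W-\Diag(x))\le\EE\max_{v}\Bigl(\frac{2\langle\zeta,v\rangle}{\sqrt n}-\sum_ix_iv_i^2\Bigr)\le\frac1n\sum_i\frac1{x_i}.
\]
Since $t-b>\int x^{-1}d\nu$, concentration and the law of large numbers give $\mathbb Q(\mathcal E)\to1$. We have $\KL(\mathbb Q\,\|\,\PP)=n\KL(\nu\,\|\,\mathcal N(b,1))+nt^2/2$. The entropy inequality
\[
\log\PP(\mathcal E)\ge-\frac{\KL(\mathbb Q\,\|\,\PP)+\log2}{\mathbb Q(\mathcal E)}
\]
and \eqref{eq:I} now give $\liminf\frac1n\log\PP(\mathcal E)\ge-I$.

\emph{Upper bound.} Let $\mu_n$ be the empirical measure of $\xi$. By Sanov's theorem and independence, $(\mu_n,s)$ satisfies a large deviation principle with rate
\[
R(\mu,s)=\KL(\mu\,\|\,\mathcal N(0,1))+s^2/2,
\]
which has compact level sets. Let $\mathcal C$ be the set of pairs $(\mu,s)$ for which $\hat\mu$ is supported on $[-s,\infty)$.

We show that $R\ge I$ on $\mathcal C$. Let $(\mu,s)\in\mathcal C$. On the real interval $z<-s$, the function $\omega(z)=z+\sigma(z)$ is real and analytic, with $\omega'\ge1$. It maps this interval onto an interval $(-\infty,\omega_0)$. Inverting $\omega$ locally in Pastur's equation shows that the transform of $\mu$ extends analytically across $(-\infty,\omega_0)$, with real values there. So $\mu$ has no mass on that interval.

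Fix $z<-s$, put $b=-\omega(z)$, and let $\nu$ be $\mu$ translated by $b$. Then $\nu$ is supported in $(0,\infty)$, and $b+\int x^{-1}d\nu=b+\sigma(z)=-z$. By \eqref{eq:I}, we have $I\le\KL(\mu\,\|\,\mathcal N(0,1))+z^2/2$. Letting $z\to-s$ gives $I\le R(\mu,s)$.

Next put $\psi(t)=\min\{1,\max\{-t,0\}\}$ and
\[
X=\frac1n\Tr\psi\bigl(\Diag(\xi+s\one)-W\bigr).
\]
On $\mathcal E$ the matrix has at most one negative eigenvalue, so $X\le1/n$. Every point outside $\mathcal C$ has an open neighborhood such that, for large $n$, the mean $\EE[X\mid\xi,s]$ is bounded away from zero whenever $(\mu_n,s)$ lies in it. Otherwise a sequence converging to that point would contradict Pastur's theorem. By the Hoffman--Wielandt inequality, $X$ is $(\sqrt2/n)$-Lipschitz in the standard normals that generate $W$. So on this neighborhood $\PP(\mathcal E\mid\xi,s)\le e^{-\varepsilon n^2}$ for some $\varepsilon>0$ and all large $n$.

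Let $I'<I$. The compact set $\{R\le I'\}$ is disjoint from $\mathcal C$, so finitely many such neighborhoods cover it. The complement of their union is closed, and $(\mu_n,s)$ lies in it with probability at most $e^{-nI'+o(n)}$. Hence $\limsup\frac1n\log\PP(\mathcal E)\le-I'$. Letting $I'\to I$ completes the proof.
\end{proof}

\section{Future work}\label{sec:future}

Our results determine the order of $\log p(G)$ for graphs with a large core that is sparse, dense or regular, and they determine its range at every density. They do not determine it for each individual graph of intermediate density with uneven degrees. The proof of \Cref{thm:sharp} suggests that the answer depends on the cheapest shift of the weights that stabilizes the vertices of small degree.

By \Cref{thm:lower,thm:complete}, the best constant that can replace $2/e^2$ in \Cref{thm:lower} lies between $2/e^2$ and $\kappa$. We expect complete graphs to be the worst case.

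\begin{conjecture}
Every graph on $n$ vertices satisfies $p(G)\ge\kappa^{n-1}$. Moreover, $p(G)^{1/n}\to\kappa$ along every sequence of regular graphs whose degrees tend to infinity.
\end{conjecture}

Hong, Lee and Wei also considered random positive weights. In that model every bipartite graph is exact, so a general bound would have to involve the distance from bipartiteness. Our proofs use the symmetry of the weights and do not apply to it.

\end{document}
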